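# The Regret of Corrected Expected Improvement Under Noisy Observations: A Counterexample and a Short Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected expected improvement accounts for the posterior uncertainty of the incumbent in noisy Bayesian optimization. The main theorem of Zhou, Ma and Blaschko (2023) asserts that maximizing it gives sublinear cumulative regret. We show that this theorem is false, so it has no proof at full strength. With a squared exponential kernel on an interval and Gaussian noise, the algorithm can start at the maximizer and then query the minimizer forever, without meeting its stopping criterion. The probability of this can be made arbitrarily close to one. We then prove the asserted bound, with its constants, in two repaired forms. One keeps the algorithm and adds two hypotheses on posterior variances. The other adds a confidence width to the improvement and needs neither hypothesis. Both proofs rest on one elementary inequality for expected improvement.

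## 1 Introduction

Bayesian optimization uses a Gaussian process (GP) model to choose evaluations of an expensive function $f$, in search of
$$x^*\in\arg\max_{x\in\mathcal X}f(x).$$
Expected improvement (EI) scores a candidate by its expected gain over an incumbent point. Under noise the value of the incumbent is itself uncertain. Zhou, Ma and Blaschko (2023), henceforth ZMB, integrate over this uncertainty and call the resulting score *corrected EI*. Their main theoretical result, in their Section 4.3.3, is a sublinear bound on the cumulative regret
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=f(x^*)-f(x_t).$$

However, corrected EI vanishes at the incumbent. Uncertainty about the incumbent can keep the score of another point high, even when evaluating that point never removes the uncertainty. Our aim was a simpler proof of the bound, but this mechanism shows that the bound does not hold. We prove the following.

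- Corrected EI can have linear regret under all the assumptions of ZMB (Theorem 1). Its incumbent can also stay suboptimal forever (Corollary 2).
- The bound holds on runs where the posterior variances at $x^*$ and at the incumbents have small sums (Proposition 6).
- The bound holds for a rule with one extra term inside the improvement (Theorem 7). Merely allowing the incumbent to be evaluated again does not restore it (Proposition 9).

The positive results change either the hypotheses or the algorithm, as Theorem 1 requires. In their proofs, Lemma 5 replaces Lemmas 3–6 of ZMB. We use no result of ZMB.

## 2 Related work

The corrected score appears earlier as the *complete expected improvement* of Salemi et al. (2019). It is also the pairwise improvement of Qin, Klabjan and Russo (2017), who give the formula for correlated arms. That it vanishes at the reference point is well known in this literature. Salemi et al. also simulate the current best point, and Qin et al. randomize between two arms. Chen and Ryzhov (2019) add a rule for deciding when to sample the best arm. Our counterexample shows that the obstruction persists on an interval, although points arbitrarily close to the incumbent are then available.

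The analysis of ZMB follows Nguyen et al. (2017), and so does the use of a stopping threshold in our Lemma 5. Tran-The et al. (2022) pointed out an error in Lemma 7 of Nguyen et al., which is the statement that ZMB generalize in their Lemma 2. That observation concerns the proof, whereas Theorem 1 refutes the conclusion. The closest negative results we know are for noiseless EI. Yarotsky (2013) gives examples of inconsistency, and J. Wang et al. (2026) prove linear cumulative regret for a Matérn objective.

Among positive results, Wang and de Freitas (2014) and Tran-The et al. (2022) rescale the posterior variance in EI. S. Wang et al. (2026) put a confidence width into the incumbent value and bound the simple regret. Our repair puts the width on the candidate, following the optimism argument for GP-UCB (Srinivas et al., 2010). Like Tran-The et al., we use the monotonicity of posterior variances. We take from J. Wang et al. (2025) the idea of replacing the stopping threshold by a lower bound on the variance.

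## 3 Bayesian optimization

### 3.1 Modelling with Gaussian processes

Let $\mathcal X\subset\mathbb R^d$ be compact and let $k$ be a continuous kernel with $k(x,x)\le1$. The objective $f$ lies in its reproducing kernel Hilbert space, which has norm $\|\cdot\|_k$. Write $k_x=k(\cdot,x)$.

We observe $y_t=f(x_t)+\upsilon_t\xi_t$, where the $\xi_t$ are independent standard normal variables. The noise level $\upsilon_t\in(0,\upsilon_{\max}]$ is known before the evaluation. Under the prior $\mathcal{GP}(0,k)$, let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after $t$ observations. In round $t$, the symbol $g$ denotes a draw from the posterior given the first $t-1$ observations.

We use two standard facts.

- **(F1)** The prior variance of $\sum_i c_i\,g(z_i)$ is $\|\sum_i c_ik_{z_i}\|_k^2$, and further observations never increase this variance.
- **(F2)** The mean $\mu_t$ minimizes $\|w\|_k^2+\sum_{i\le t}\upsilon_i^{-2}(w(x_i)-y_i)^2$ over the Hilbert space.

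Put $K_T=[k(x_i,x_j)]_{i,j\le T}$ and $\Sigma_T=\operatorname{diag}(\upsilon_1^2,\dots,\upsilon_T^2)$. The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(I+\Sigma_T^{-1}K_T)$ over all possible sequences of $T$ queries with their noise levels. Set
$$\Gamma_T=\frac{2\gamma_T}{\log(1+\upsilon_{\max}^{-2})}.$$
For a squared exponential kernel and noise levels bounded away from zero, $\gamma_T=O((\log T)^{d+1})$ (Srinivas et al., 2010, Theorem 5).

### 3.2 Expected improvement

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and write $u_+=\max(u,0)$. Define
$$\operatorname{EI}(u,v)=\mathbb E(u+vZ)_+=u\,\Phi(u/v)+v\,\phi(u/v),\qquad \operatorname{EI}(u,0)=u_+.$$
This function is positively homogeneous, nondecreasing in both arguments, and positive when $v>0$. Jensen's inequality and $u\Phi(u/v)\le u_+$ give
$$u_+\le\operatorname{EI}(u,v)\le u_++v\,\phi(u/v),\tag{1}$$
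where the last term is read as zero if $v=0$. Note that $\phi<1/2$.

## 4 Corrected expected improvement

The first query is arbitrary. For $t\ge2$, the incumbent $x_t^+$ maximizes $\mu_{t-1}$ over $x_1,\dots,x_{t-1}$. The next query $x_t$ maximizes
$$\alpha_t^C(x)=\mathbb E\big(g(x)-g(x_t^+)\big)_+=\operatorname{EI}\big(\mu_{t-1}(x)-\mu_{t-1}(x_t^+),\ \tilde\sigma_{t-1}(x)\big).$$
Here $\tilde\sigma_{t-1}(x)$ is the standard deviation of $g(x)-g(x_t^+)$, so
$$\tilde\sigma_{t-1}(x)\le\sigma_{t-1}(x)+\sigma_{t-1}(x_t^+)\le2.\tag{2}$$

### 4.1 Termination criterion and the claimed bound

A run stops when the maximum acquisition value falls below a threshold $\kappa\in(0,\sqrt{2/\pi}\,]$. Put $C=\log\frac{2}{\pi\kappa^2}$.

**Claim (ZMB, Section 4.3).** *Let*
$$\beta_t=2\|f\|_k^2+300\,\gamma_t\log^3(t/\delta).\tag{3}$$
*With probability at least $1-2\delta$, a run of corrected EI that lasts $T$ rounds satisfies*
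$$R_T\le\sqrt{T\Gamma_T}\,\Big(\sqrt{\beta_T}+\sqrt{2(1+C)}+\sqrt{3(1+C+\beta_T)}\Big).\tag{$\star$}$$
*For the squared exponential kernel, $R_T=O\big(\sqrt{T(\log T)^{d+4}}\big)$.*

### 4.2 A counterexample

**Theorem 1.** *For every $\eta\in(0,1)$ there are a squared exponential kernel on $[0,1]$, a constant noise level $\upsilon>0$, a strictly decreasing $f$ with $\|f\|_k<\infty$, and a threshold $\kappa>0$ with the following property. With probability at least $1-\eta$, corrected EI started at $x_1=0$ satisfies*
$$x_t^+=0,\qquad x_t=1,\qquad\alpha_t^C(x_t)\ge\kappa\qquad\text{for all }t\ge2.$$
*On this event the run never stops, and $R_T=(T-1)\big(f(0)-f(1)\big)$ for every $T$.*

For this instance the right side of $(\star)$ is $O(\sqrt{T\log^7T})$. Taking $\eta<1-2\delta$ therefore refutes the Claim for every $\delta<1/2$. No other sublinear bound can replace it.

**Proof.** Choose $L>1$ with $4/(e^{L^2/2}-1)\le\eta$. For $h>0$ set
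$$k(x,x')=e^{-h^2(x-x')^2/2},\qquad\rho=k(0,1),\qquad\upsilon^2=1-\rho,$$
$$f=\frac L\upsilon\,(k_0-k_1),\qquad\kappa=\upsilon\operatorname{EI}\big(-4L,\ 1/\sqrt2\big).$$
Then $f$ is strictly decreasing on $[0,1]$, with $f(0)=L\upsilon=-f(1)$. Since $\upsilon\sim h/\sqrt2$ as $h\to0$, we can fix $h$ so small that
$$(3L+1)h^2\le\kappa.\tag{4}$$
The kernel matrix $K$ of the points $0,1$ has eigenvalues $1\pm\rho$, so $K^{-1}\preceq\upsilon^{-2}I$.

Let $\mathcal E$ be the event that $|\xi_1|<L$ and $|\xi_2+\dots+\xi_{n+1}|<nL$ for all $n\ge1$. By the Gaussian tail bound,
$$\Pr(\mathcal E^c)\le2e^{-L^2/2}+2\sum_{n\ge1}e^{-nL^2/2}\le\eta.$$

We work on $\mathcal E$ and use induction. Suppose the data consist of $y_1$ at $0$ and $n\ge0$ observations at $1$ with average $\bar y$. If $n=0$, put $\bar y=f(1)$. Then
$$0<y_1<2L\upsilon,\qquad-2L\upsilon<\bar y<0.\tag{5}$$
Write $\mu$ and $\alpha$ for the current posterior mean and acquisition function, and let $\mathbf y=(y_1,\bar y)^\top$.

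*Step 1: the incumbent is $0$.* This is clear if $n=0$. Otherwise $\mu=c_0k_0+c_1k_1$, where
$$\begin{pmatrix}c_0\\c_1\end{pmatrix}=\begin{pmatrix}1+\upsilon^2&\rho\\\rho&1+\upsilon^2/n\end{pmatrix}^{-1}\mathbf y.$$
The inverse has positive diagonal entries and negative off-diagonal entries. By (5), $c_0>0>c_1$, so $\mu$ is strictly decreasing on $[0,1]$.

*Step 2: $\alpha(1)\ge\kappa$.* In (F2), compare $\mu$ with the minimum-norm function taking the values $y_1,\bar y$ at $0,1$. That function minimizes the data term, so
$$\|\mu\|_k^2\le\mathbf y^\top K^{-1}\mathbf y\le8L^2.$$
Since $\|k_1-k_0\|_k=\sqrt2\,\upsilon$, it follows that $\mu(1)-\mu(0)\ge-4L\upsilon$.

The posterior precision matrix of $(g(0),g(1))$ is $K^{-1}+\upsilon^{-2}\operatorname{diag}(1,n)$. Its first diagonal entry is at most $2\upsilon^{-2}$ for every $n$. Hence
$$\operatorname{Var}\big(g(1)-g(0)\big)\ge\operatorname{Var}\big(g(0)\mid g(1)\big)\ge\upsilon^2/2.\tag{6}$$
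Therefore $\alpha(1)\ge\operatorname{EI}(-4L\upsilon,\upsilon/\sqrt2)=\kappa$.

*Step 3: $1$ is the only maximizer of $\alpha$.* Fix $x\in[0,1)$ and consider the errors of linear interpolation,
$$D=g(x)-(1-x)g(0)-xg(1),\qquad\Delta=k_x-(1-x)k_0-xk_1.$$
For a real or complex $C^2$ function $q$ on $[0,1]$, this error is at most $\frac12x(1-x)\sup|q''|$ in modulus. Since $k(x,x')=\mathbb E\,e^{ihZ(x-x')}$,
$$\|\Delta\|_k^2=\mathbb E\big|e^{ihZx}-(1-x)-xe^{ihZ}\big|^2\le\tfrac14x^2(1-x)^2h^4\,\mathbb EZ^4\le x^2(1-x)^2h^4.$$
The variable $D$ has mean $\langle\mu,\Delta\rangle_k$. By (F1), its standard deviation is at most $\|\Delta\|_k$. Step 2 and (4) now give
$$\mathbb E|D|\le(3L+1)\|\Delta\|_k\le x(1-x)\,\alpha(1).$$
Finally, $g(x)-g(0)=x\big(g(1)-g(0)\big)+D$, so
$$\alpha(x)\le x\,\alpha(1)+\mathbb E|D|\le\big(1-(1-x)^2\big)\alpha(1)<\alpha(1).$$
Thus the run continues and queries $1$, which completes the induction. ∎

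The example also covers other readings of the Claim.

- If the noise is bounded by $\upsilon$, as in Lemma 1 of ZMB, then $\mathcal E$ is certain.
- The run is the same if the incumbent maximizes the posterior mean over all of $[0,1]$, because that mean is always decreasing.
- The initial design may consist of $m\ge1$ evaluations at $0$ and any number at $1$. Let $y_1$ be the average at $0$, with noise variance $\upsilon^2/m$. Then (6) holds with $\upsilon^2/(m+1)$, and we define $\kappa$ with $1/\sqrt{m+1}$ in place of $1/\sqrt2$.

Measuring regret at the incumbent does not rescue the Claim either.

**Corollary 2.** *With the kernel, noise, threshold and starting point of Theorem 1, there is an objective of finite norm for which the following holds with probability at least $1-\eta$. The run never stops, and every query and every incumbent has regret at least $1$.*

**Proof.** The function $\psi=k_{1/2}-\frac{k(0,1/2)}{1+\rho}(k_0+k_1)$ vanishes at $0$ and $1$, and $\psi(\frac12)=1-\frac{2\sqrt\rho}{1+\rho}>0$. On $\mathcal E$, the objective $f+\lambda\psi$ therefore produces the same run as $f$. Choose $\lambda$ so that its value at $\frac12$ is $f(0)+1$. ∎

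The example locates the error in ZMB. They bound both $\sum_t\sigma_{t-1}^2(x^*)$ and $\sum_t\sigma_{t-1}^2(x_t^+)$ by $\Gamma_T$, but information gain controls only the variance at the point being queried. In Theorem 1 we have $x^*=x_t^+=0$, and both sums grow linearly by (6).

### 4.3 Theoretical properties

We now prove the two repaired forms of $(\star)$. In both we obtain
$$R_T\le2\big(1+\sqrt C+\sqrt{\beta_T}\big)\sqrt{T\Gamma_T}.\tag{7}$$
This implies $(\star)$, because $1+\sqrt C\le\sqrt{2(1+C)}$ and $1+\sqrt C+\sqrt{\beta_T}\le\sqrt{3(1+C+\beta_T)}$.

#### 4.3.1 Auxiliary definitions and lemmas

For a nondecreasing sequence $(\beta_t)$, let $\mathcal G$ be the event
$$|f(x)-\mu_{t-1}(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x)\qquad\text{for all }t\ge1\text{ and }x\in\mathcal X.$$
The next two lemmas are standard and hold for every sampling rule. Their proofs are in Appendix A.

**Lemma 3.** *Suppose that $\sqrt{\beta_1}\ge\|f\|_k$ and that $\sqrt{\beta_t}\ge\|f\|_k+\sqrt{2\gamma_t+2\log(1/\delta)}$ for $t\ge2$. Then $\Pr(\mathcal G)\ge1-\delta$.*

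**Lemma 4.** *We have $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le\Gamma_T$, and hence $\sum_{t\le T}\sigma_{t-1}(x_t)\le\sqrt{T\Gamma_T}$.*

The stopping threshold enters only through the following consequence of (1).

**Lemma 5.** *If $0\le v\le2$ and $\operatorname{EI}(u,v)\ge\kappa$, then $\operatorname{EI}(u,v)-u\le(\frac12+\sqrt C)\,v$.*

**Proof.** By (1), $\operatorname{EI}(u,v)-u\le(-u)_++v/2$. If $u<0$, then $v>0$ and (1) gives $\kappa\le2\phi(u/v)$. This rearranges to $|u|\le\sqrt C\,v$. ∎

#### 4.3.2 Upper bound for the instantaneous regret $r_t$

The first repair keeps the algorithm.

**Proposition 6.** *On $\mathcal G$, every round $t\ge2$ of corrected EI satisfies*
$$r_t\le\sqrt{\beta_t}\big(\sigma_{t-1}(x^*)+\sigma_{t-1}(x_t)\big)+\big(\tfrac12+\sqrt C\big)\big(\sigma_{t-1}(x_t)+\sigma_{t-1}(x_t^+)\big).$$
*If also $\sum_{t=1}^T\sigma_{t-1}^2(x^*)\le\Gamma_T$ and $\sum_{t=2}^T\sigma_{t-1}^2(x_t^+)\le\Gamma_T$, then (7) and $(\star)$ hold.*

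**Proof.** Put $u(x)=\mu_{t-1}(x)-\mu_{t-1}(x_t^+)$. By (1), $u(x^*)\le\alpha_t^C(x^*)\le\alpha_t^C(x_t)$. Lemma 5 then gives
$$\mu_{t-1}(x^*)-\mu_{t-1}(x_t)\le\alpha_t^C(x_t)-u(x_t)\le\big(\tfrac12+\sqrt C\big)\tilde\sigma_{t-1}(x_t).$$
The first assertion follows from $\mathcal G$ and (2). Since $\mu_0=0$, we also have $r_1\le\sqrt{\beta_1}(\sigma_0(x^*)+\sigma_0(x_1))$. Sum over $t$, using Lemma 4 and the Cauchy–Schwarz inequality. ∎

#### 4.3.3 Upper bounding the cumulative regret $R_T$

The second repair keeps the incumbent and the corrected variance. It replaces $\alpha_t^C$, both for selection and for stopping, by
$$\hat\alpha_t(x)=\mathbb E\Big(g(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)-g(x_t^+)\Big)_+.\tag{8}$$
The incumbent now has score $\sqrt{\beta_t}\,\sigma_{t-1}(x_t^+)$ instead of zero. We let $x_1$ maximize $k(x,x)$, which is no restriction for a stationary kernel.

**Theorem 7.** *Suppose that $\sqrt{\beta_t}\ge1+4\sqrt{\log t}$ for $t\ge2$. On $\mathcal G$, every run of rule (8) that lasts $T$ rounds satisfies (7), and hence $(\star)$.*

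**Proof.** Fix $t\ge2$ and abbreviate
$$b=\sqrt{\beta_t},\qquad s=\sigma_{t-1}(x_t),\qquad p=\sigma_{t-1}(x_t^+),\qquad v=\tilde\sigma_{t-1}(x_t),$$
$$u=\mu_{t-1}(x_t)+bs-\mu_{t-1}(x_t^+),\qquad a=\hat\alpha_t(x_t)=\operatorname{EI}(u,v).$$
On $\mathcal G$ we have $a\ge\hat\alpha_t(x^*)\ge f(x^*)-\mu_{t-1}(x_t^+)$ by (1), and also $f(x_t)\ge\mu_{t-1}(x_t)-bs$. Thus
$$r_t\le(a-u)+2bs.$$

*Case 1: $p\le s$.* Then $v\le2s$, and Lemma 5 gives $a-u\le(1+2\sqrt C)s$.

*Case 2: $p>s$.* Then $0<p-s\le v\le2p$. Comparing $x_t$ with the incumbent and using (1),
$$bp=\hat\alpha_t(x_t^+)\le a\le u_++p.$$
Hence $u>0$ and $u/v\ge(b-1)/2\ge2\sqrt{\log t}$. A second use of (1) gives $a-u\le v\,\phi(u/v)\le p/t^2$. The incumbent is some earlier query $x_i$, so $p\le\sigma_{i-1}(x_i)\le\sqrt{\Gamma_T}$ by (F1) and Lemma 4.

In both cases,
$$r_t\le\big(1+2\sqrt C+2\sqrt{\beta_T}\big)\sigma_{t-1}(x_t)+\sqrt{\Gamma_T}/t^2.$$
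The choice of $x_1$ gives $r_1\le2\sqrt{\beta_1}\,\sigma_0(x_1)$. Summing with Lemma 4 and $\sum_{t\ge2}t^{-2}<1$ proves (7). ∎

The sequence (3) of ZMB meets the conditions of both Lemma 3 and Theorem 7 when $\delta\le\frac12$ and $\gamma_1\ge\frac1{10}$. The latter holds, for example, if $k(x,x)=1$ and $\upsilon_1\le2$. Indeed, for $t\ge2$ we have $\ell=\log(t/\delta)>1$, so
$$\Big(\|f\|_k+\sqrt{2\gamma_t+2\log(1/\delta)}\Big)^2\le2\|f\|_k^2+4\gamma_t+4\ell\le\beta_t,\qquad\big(1+4\sqrt{\log t}\big)^2\le25\ell\le\beta_t.$$
In this case rule (8) satisfies $(\star)$ exactly as written, with probability at least $1-\delta$.

A different choice of $\beta_t$ needs no condition on $\gamma_1$. The stopping criterion can also be dropped.

**Corollary 8.** *Suppose that $k(x,x)=1$, $\|f\|_k\le B$ and $\upsilon_t\ge\upsilon_{\min}>0$. Run rule (8) without stopping, with $\sqrt{\beta_t}=B+1+4\sqrt{\gamma_t+\log(t/\delta)}$. With probability at least $1-\delta$,*
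$$R_T=O\Big(\sqrt{T\gamma_T(\gamma_T+\log T)}\Big).$$
*For the squared exponential kernel this is $O\big(\sqrt T(\log T)^{d+1}\big)$.*

**Proof.** For $2\le t\le T$, formula (9) in Appendix A gives
$$\hat\alpha_t(x_t)\ge\hat\alpha_t(x_t^+)\ge\sigma_{t-1}(x_t^+)\ge(1+T/\upsilon_{\min}^2)^{-1/2}.$$
Apply Lemma 3 and Theorem 7 with $\kappa$ equal to half of the last quantity. Then $C=O(\log T)$. ∎

This rate is at least as good as $\sqrt{T(\log T)^{d+4}}$ when $d\le2$. We do not obtain that exponent for $d\ge3$, and it does not follow from $(\star)$. ZMB reach it by treating (3) as $O(\log^3T)$, which omits the factor $\gamma_T$. With that factor included, $(\star)$ gives $\sqrt{T(\log T)^{2d+5}}$, which Corollary 8 improves in every dimension.

## 5 Discussion and conclusions

The closed form of corrected EI is valid, and our results do not bear on the experiments of ZMB. Their regret guarantee fails because uncertainty about the incumbent raises the scores of other points without making the algorithm reduce that uncertainty. Our example uses a long length scale, and we make no claim about how often the failure occurs in practice.

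Adding a confidence width to the improvement restores the bound under heteroscedastic noise, with a proof of a few lines. The cost is that the rule needs an upper bound on $\|f\|_k$, as GP-UCB does.

## References

- Y. Abbasi-Yadkori (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Y. Chen and I. O. Ryzhov (2019). Complete expected improvement converges to an optimal budget allocation. *Advances in Applied Probability* 51.
- J. Kirschner and A. Krause (2018). Information directed sampling and bandits with heteroscedastic noise. *COLT.* arXiv:1801.09667.
- V. Nguyen, S. Gupta, S. Rana, C. Li and S. Venkatesh (2017). Regret for expected improvement over the best-observed value and stopping condition. *ACML.*
- C. Qin, D. Klabjan and D. Russo (2017). Improving the expected improvement algorithm. *NeurIPS.* arXiv:1705.10033.
- P. L. Salemi, E. Song, B. L. Nelson and J. Staum (2019). Gaussian Markov random fields for discrete optimization via simulation: framework and algorithms. *Operations Research* 67.
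- N. Srinivas, A. Krause, S. Kakade and M. Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML.*
- H. Tran-The, S. Gupta, S. Rana and S. Venkatesh (2022). Regret bounds for expected improvement algorithms in Gaussian process bandit optimization. *AISTATS.* arXiv:2203.07875.
- J. Wang, H. Wang, S. H. Ng and C. G. Petra (2025). Bayesian optimization with expected improvement: no regret and the choice of incumbent. arXiv:2508.15674.
- J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland and C. G. Petra (2026). On the cumulative regret of efficient global optimization. arXiv:2603.25311.
- S. Wang, J. Xia, H. Wang and S. H. Ng (2026). Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434.
- Z. Wang and N. de Freitas (2014). Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758.
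- J. Whitehouse, Z. S. Wu and A. Ramdas (2023). On the sublinear regret of GP-UCB. *NeurIPS.* arXiv:2307.07539.
- D. Yarotsky (2013). Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization* 56. arXiv:1109.1320.
- H. Zhou, X. Ma and M. B. Blaschko (2023). A corrected expected improvement acquisition function under noisy observations. *ACML*, PMLR 222. arXiv:2310.05166.

## Appendix A. Supplements for lemmas

**Proof of Lemma 3.** We rescale the observations as in Kirschner and Krause (2018). Put
$$\varphi_i=k_{x_i}/\upsilon_i,\qquad V_t=I+\sum_{i\le t}\varphi_i\otimes\varphi_i,\qquad S_t=\sum_{i\le t}\xi_i\varphi_i.$$
We use the self-normalized inequality of Abbasi-Yadkori (2012, Corollary 3.5), also proved by Whitehouse et al. (2023, Theorem 1). It applies to predictable vectors $\varphi_i$ in a separable Hilbert space and conditionally $1$-sub-Gaussian variables $\xi_i$. It states that, with probability at least $1-\delta$,
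$$\|V_t^{-1/2}S_t\|_k^2\le\log\det V_t+2\log(1/\delta)\qquad\text{for all }t.$$
Here $\log\det V_t=\log\det(I+\Sigma_t^{-1}K_t)\le2\gamma_t$. The first-order condition in (F2) and the Woodbury identity give, respectively,
$$\mu_t-f=V_t^{-1}(S_t-f),\qquad\sigma_t^2(x)=\langle k_x,V_t^{-1}k_x\rangle_k\ge\frac{k(x,x)}{1+\sum_{i\le t}\upsilon_i^{-2}}.\tag{9}$$
The last inequality uses $\|V_t\|\le1+\sum_{i\le t}\upsilon_i^{-2}$. Since $V_t\succeq I$, the Cauchy–Schwarz inequality yields
$$|\mu_t(x)-f(x)|\le\sigma_t(x)\big(\|f\|_k+\|V_t^{-1/2}S_t\|_k\big).$$
The lemma follows because $S_0=0$ and $\gamma_t$ is nondecreasing. ∎

**Proof of Lemma 4.** This is the argument of Srinivas et al. (2010). Put $s_t=\sigma_{t-1}(x_t)\le1$. By concavity of the logarithm,
$$s_t^2\log(1+\upsilon_{\max}^{-2})\le\log(1+\upsilon_{\max}^{-2}s_t^2)\le\log(1+\upsilon_t^{-2}s_t^2).$$
By (9) and the rank-one determinant formula, the last term equals $\log\det V_t-\log\det V_{t-1}$. These terms sum to at most $2\gamma_T$. The second assertion follows from the Cauchy–Schwarz inequality. ∎

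## Appendix B. Evaluating the incumbent again is not enough

The methods in Section 2 suggest a milder repair: keep $\alpha_t^C$, but allow the incumbent to be queried. This does not restore the explicit bound $(\star)$. The example below says nothing about asymptotic rates for such rules.

**Proposition 9.** *Let $\mathcal X=\{1,2,3\}$, $k(i,j)=\mathbf 1_{i=j}$, $\upsilon_t=1$, $f=(B,B,2B)$, $\kappa=e^{-B^2}$ and $T=10^4$. Fix $\delta$ and take $\beta_t$ from (3). Start with $x_1=1$ and $x_2=2$, and let each later query be either the incumbent or a maximizer of $\alpha_t^C$. With probability tending to one as $B\to\infty$, we have $\max_x\alpha_t^C(x)\ge\kappa$ for $3\le t\le T$, and $(\star)$ fails.*

**Proof.** With probability tending to one, $|\xi_t|\le\sqrt B$ for all $t\le T$. Work on this event, and consider a round $3\le t\le T$ before which point $3$ has not been queried.

A point $j$ evaluated $n_j$ times has posterior variance $w_j=1/(n_j+1)$ and posterior mean $B(1-w_j)+O(\sqrt B)$. Here $w_1,w_2\le\frac12$ and $w_3=1$. The variances range over a fixed finite set, so for large $B$ the incumbent $i$ has the smallest variance.

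Since $\operatorname{EI}(-z,1)\sim\phi(z)/z^2$ as $z\to\infty$, for $j\ne i$ we have
$$\log\alpha_t^C(j)=-\frac{B^2}{2}\cdot\frac{(w_j-w_i)^2}{w_j+w_i}+o(B^2).$$
The last fraction is at most $1$ and is strictly increasing in $w_j\in[w_i,1]$. For large $B$, point $3$ is therefore not a maximizer, and the maximum exceeds $\kappa$. By induction, point $3$ is not queried in the first $T$ rounds, so $R_T=BT$.

On the other hand, $\beta_T=12B^2+O(1)$, $C=2B^2+O(1)$ and $\Gamma_T\le3\log_2(1+T)<40$. For large $B$ the right side of $(\star)$ is thus at most $12B\sqrt{40T}$, which is less than $BT$. ∎
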